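# Between Uniform Convexity and Uniform Smoothness: Insertion and Interpolation for Arbitrary Moduli

Claude

*Autonomous unpublished manuscript*

***Abstract*— Convergence rates for gradient methods have recently been established for functions on a Banach space that have a modulus of smoothness σ and a modulus of convexity ϕ. We ask what this class contains: when is it nonempty, and which function values and gradients can its members produce? We show that, for arbitrary moduli, the two requirements decouple. Whenever a ϕ-convex function lies below a σ-smooth one, a function with both properties lies between them, with no loss in either modulus. A localized form of this insertion theorem shows that two moduli that are separately attainable on a ball are attained by one function, up to absolute constants. Our main result is that, for such moduli, normalized first-order data admitting a ϕ-convex interpolant and a σ-smooth convex interpolant admit a single interpolant with both properties, again up to absolute constants. As consequences, we obtain two-point interpolation conditions for Hölder-smooth uniformly convex functions, and we extend a recent simultaneous renorming theorem from power-type moduli to all moduli.**

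## I. Introduction

First-order methods are usually analyzed by bounding the error of the linear approximation of the cost from above and below. When both bounds are quadratic and the norm is Euclidean, the resulting class $\mathcal F_{\mu,L}$ is well understood. In particular, one knows exactly which points, values and gradients can come from one of its members [2]. This is what allows a slow sequence of iterates to be turned into a hard function.

Romero, Benosman and Pappas [1] replace the quadratic bounds by general moduli $\sigma$ and $\phi$, and Euclidean space by a Banach space. They propose the σ-rescaled gradient descent algorithm (σ-RGD) and bound its rate on the resulting class $\mathcal F_{\sigma,\phi}$. Their analysis starts from a member of the class, and leaves open which members exist.

The difficulty is that standard constructions protect only one of the two inequalities. Suprema preserve uniform convexity but create kinks. Convexified infima preserve smoothness but create flat pieces. In $\mathcal F_{\mu,L}$, one avoids this conflict by subtracting $\frac\mu2\|x\|^2$. That device fails for other moduli, even on the real line: $(x-1)^4$ is uniformly convex of order four, but $(x-1)^4-cx^4$ is not convex for any $c>0$.

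### Related Work

Uniformly convex and uniformly smooth functions are studied in [3], [4], and their relation to the geometry of the space in [5], [6].

For norms, Asplund averaging [7] combines uniform convexity with uniform smoothness. Pisier characterized the power-type moduli that can be attained separately [8], and asked whether two such exponents can be attained by one norm [9]. Fang, Hu, Bao and Liu [10] recently gave a martingale proof that they can; see also [11]. This is the closest result to ours, and we claim no novelty for the power-type case of Corollary 1. However, optimal moduli need not be powers [12], and a good norm does not by itself provide a function with prescribed values and gradients.

On the interpolation side, Taylor, Hendrickx and Glineur [2] treat quadratic moduli in Euclidean space. Azagra, Le Gruyer and Mudarra [13] construct smooth convex interpolants for general moduli in Hilbert spaces and for power-type moduli in superreflexive spaces; see also [14]. The constructions in [13] prescribe no modulus of convexity. We are not aware of an interpolation theorem that prescribes two non-quadratic moduli, even in Hilbert space.

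Our insertion theorem resembles Ilmanen's lemma [15] and its version for general moduli [16]. Those results insert a smooth function above a semiconvex one, whereas we must retain a positive lower modulus. The proof combines Perron's method with the averaging of translates, a familiar device for concave elliptic equations [17]. Related envelopes appear in [8], [13].

### Contributions

- We prove that a function in $\mathcal F_{\sigma,\phi}$ can be inserted between any ϕ-convex function and any σ-smooth majorant of it (Theorem 1).
- We localize this result to a ball (Theorem 2). The key step is to let the required amount of convexity depend on the height of the unknown function.
- We show that, up to constants, the class on a ball is nonempty exactly when each modulus is attainable separately (Theorem 3), and we deduce the same for norms (Corollary 1).
- We prove that interpolation decouples in the same way, for arbitrary moduli and index sets, with constants independent of the space (Theorem 4). For power-type moduli, this yields a test on pairs of data points (Corollary 2).

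## II. Problem Formulation

Let $(\mathcal X,\|\cdot\|)$ be a nonzero real Banach space with dual $(\mathcal X^*,\|\cdot\|_*)$. Let $B_r$ be the closed ball of radius $r$ about the origin, and let $B=B_1$. A *modulus* is a nondecreasing function $\alpha:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$ and satisfies $\alpha(t)=o(t)$ as $t\to0$. This includes all finite-valued moduli in [1]. Throughout, $\sigma$ and $\phi$ are moduli.

We state the two properties without assuming differentiability.

**Definition 1.** A function $v:\mathcal X\to\mathbb R$ is *σ-smooth* if, for each $y\in\mathcal X$, there is $g\in\mathcal X^*$ such that
$$v(x)\le v(y)+\langle g,x-y\rangle+\sigma(\|x-y\|)\qquad\forall x\in\mathcal X.$$

**Definition 2.** A real-valued function $u$ is *ϕ-convex on* a convex set $\Omega$ if, for each $y\in\Omega$, there is $g\in\mathcal X^*$ such that
$$u(x)\ge u(y)+\langle g,x-y\rangle+\phi(\|x-y\|)\qquad\forall x\in\Omega.$$

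Let $\mathcal F_\sigma$ be the set of convex σ-smooth functions. Each $f\in\mathcal F_\sigma$ is locally bounded above, hence continuous and subdifferentiable. Since $\sigma(t)=o(t)$, every subgradient equals the functional in Definition 1. Thus $f$ is Fréchet differentiable and, being convex, of class $C^1$. Write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ and
$$\mathcal F_{\sigma,\phi}(\Omega)=\{f\in\mathcal F_\sigma:\ D_f(x,y)\ge\phi(\|x-y\|)\ \ \forall x,y\in\Omega\}.$$
The class in [1] is $\mathcal F_{\sigma,\phi}(\mathcal X)$.

By *data* we mean a nonempty, possibly infinite family $(x_i,f_i,g_i)_{i\in I}$ in $\mathcal X\times\mathbb R\times\mathcal X^*$. We set
$$\ell_i(x)=f_i+\langle g_i,x-x_i\rangle.$$
A function $f$ *interpolates* the data if $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$. The data are *normalized* if $\|x_i\|\le1$ and $\|g_i\|_*\le1$ for all $i$.

**Problem 1.** Given $\mathcal X$, $\sigma$ and $\phi$, determine when $\mathcal F_{\sigma,\phi}(\Omega)$ is nonempty, and which data it interpolates, for $\Omega=\mathcal X$ and $\Omega=B$. In particular, decide whether the two moduli obstruct each other or can be checked separately.

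## III. Preliminaries

We first express both properties without gradients. The letters $\xi,\eta$ denote $\mathcal X$-valued random variables with finitely many values and mean zero. We write
$$\Delta_\xi F(y)=\mathbb EF(y+\xi)-F(y),\qquad \alpha[\xi]=\mathbb E\,\alpha(\|\xi\|).$$

**Lemma 1.** *Let $F:\mathcal X\to\mathbb R$ be bounded above near $0$, with $F(0)=0$. If $\mathbb EF(\xi)\ge0$ for all $\xi$, then $F\ge\langle g,\cdot\rangle$ for some $g\in\mathcal X^*$.*

*Consequently, a function $v$ that is locally bounded below is σ-smooth if and only if*
$$\Delta_\xi v(y)\le\sigma[\xi]\qquad\forall y,\xi.\tag{1}$$
*An infimum of σ-smooth functions is σ-smooth, provided that it is locally bounded below.*

*Proof.* Let $\check F(h)=\inf_\xi\mathbb EF(h+\xi)$. Then $\check F\le F$ and $\check F(0)=0$. An equal mixture of $h+\xi$ and the constant $-h$ has mean zero, so $\check F(h)\ge-F(-h)>-\infty$. Taking mixtures also shows that $\check F$ is convex. It is bounded above near $0$, so it has a subgradient $g\in\mathcal X^*$ there. This proves the first claim.

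Averaging Definition 1 gives (1). For the converse, apply the first claim to $F(h)=v(y)+\sigma(\|h\|)-v(y+h)$. Finally, if $v=\inf_jv_j$, then $\mathbb Ev(y+\xi)\le v_j(y)+\sigma[\xi]$ for every $j$, which gives (1). ∎

Write $\mathsf S_u(x,y)=u(x)+u(y)-2u\big(\frac{x+y}2\big)$. A lower bound on $\mathsf S$ that is common to a family of functions passes to their supremum, whenever the supremum is finite.

**Lemma 2.** *Let $\Omega$ be convex.*

*(a) If $u$ is ϕ-convex on $\Omega$, then it is convex there, and $\mathsf S_u(x,y)\ge2\phi(\|x-y\|/2)$ for $x,y\in\Omega$.*

*(b) If $u$ is convex and continuous on $\mathcal X$, and $\mathsf S_u(x,y)\ge\phi(\|x-y\|)$ for $x,y\in\Omega$, then $u$ is ϕ-convex on $\Omega$.*

*Proof.* In (a), $u$ is a supremum of affine functions on $\Omega$. The bound follows by adding two instances of Definition 2 based at the midpoint. In (b), let $g$ be a subgradient at $y$. Then $2u(\frac{x+y}2)\ge2u(y)+\langle g,x-y\rangle$, so $u(x)-u(y)-\langle g,x-y\rangle\ge\mathsf S_u(x,y)$. ∎

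## IV. Main Results

Our constructions rest on the following proposition. It allows the amount of convexity to vary from point to point, which will be needed for localization.

**Proposition 1** (Envelope). *Let $v,w$ be σ-smooth, let $\beta\ge0$, and let $\psi$ be a modulus or zero. For $F:\mathcal X\to\mathbb R$, put*
$$\theta_F=1+\beta(F-w).$$
*Suppose that $u:\mathcal X\to\mathbb R$ is convex, that $u\le v$, and that $F=u$ satisfies*
$$\Delta_\xi F(y)\ge\theta_F(y)\,\psi[\xi]\qquad\forall y,\xi.\tag{2}$$
*Then there is $f\in\mathcal F_\sigma$ such that $u\le f\le v$ and*
$$D_f(x,y)\ge\theta_u(y)\,\psi(\|x-y\|)\qquad\forall x,y\in\mathcal X.\tag{3}$$

*Proof.* Let $\mathcal A$ be the set of convex functions $F:\mathcal X\to\mathbb R$ that satisfy $F\le v$ and (2). Let $f=\sup\mathcal A$. Then $f$ is convex and $u\le f\le v$. Since $v$ is locally bounded above, $f$ is continuous. For each $F\in\mathcal A$,
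$$\mathbb Ef(y+\xi)\ge\mathbb EF(y+\xi)\ge F(y)+\theta_F(y)\psi[\xi].$$
The last expression is an increasing affine function of $F(y)$. Taking the supremum over $F$ shows that $f\in\mathcal A$.

Now fix $\eta$, and consider the convex function
$$\tilde f(y)=\mathbb Ef(y+\eta)-\sigma[\eta].$$
We claim that $\tilde f\in\mathcal A$. The smoothness of $v$ gives
$$\tilde f(y)\le\mathbb Ev(y+\eta)-\sigma[\eta]\le v(y).$$
The smoothness of $w$ gives
$$\mathbb E\theta_f(y+\eta)=1+\beta\big(\tilde f(y)+\sigma[\eta]-\mathbb Ew(y+\eta)\big)\ge\theta_{\tilde f}(y).$$
Since translations commute,
$$\Delta_\xi\tilde f(y)=\mathbb E_\eta\,\Delta_\xi f(y+\eta)\ge\mathbb E\theta_f(y+\eta)\,\psi[\xi]\ge\theta_{\tilde f}(y)\,\psi[\xi].$$
This proves the claim. By maximality $\tilde f\le f$, that is, $\Delta_\eta f\le\sigma[\eta]$. As $\eta$ was arbitrary, Lemma 1 yields $f\in\mathcal F_\sigma$.

Finally, by (2), Lemma 1 applies to $h\mapsto f(y+h)-f(y)-\theta_f(y)\psi(\|h\|)$. The resulting functional must be $\nabla f(y)$, because $\psi(t)=o(t)$. Since $\theta_f\ge\theta_u$, we obtain (3). ∎

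### A. The Whole Space

**Theorem 1.** *If $u$ is ϕ-convex on $\mathcal X$, $v$ is σ-smooth, and $u\le v$, then there is $f\in\mathcal F_{\sigma,\phi}(\mathcal X)$ with $u\le f\le v$.*

*Proof.* Apply Proposition 1 with $\beta=0$, $w=v$ and $\psi=\phi$. Condition (2) follows by averaging Definition 2. ∎

**Remark 1.** It follows that data can be interpolated in $\mathcal F_{\sigma,\phi}(\mathcal X)$ if and only if there are a ϕ-convex $u$ and a σ-smooth $v$ with $\ell_i\le u\le v$ and $v(x_i)=f_i$ for all $i$. For finite data in a Hilbert space and $0<\mu<L$, take
$$u=\max_i\{\ell_i+\tfrac\mu2\|\cdot-x_i\|^2\},\qquad v=\min_j\{\ell_j+\tfrac L2\|\cdot-x_j\|^2\}.$$
The requirement $u\le v$ then reads
$$f_j-\ell_i(x_j)\ge\frac\mu2\|x_j-x_i\|^2+\frac{\|g_j-g_i-\mu(x_j-x_i)\|^2}{2(L-\mu)}\qquad\forall i,j,$$
which is the exact condition of [2].

Imposing both inequalities on the whole space is restrictive. The next statement makes this precise. Its qualitative content is known (compare [5]), and it is proved by the standard method of invariant means [18].

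**Proposition 2.** *Let $\mu=\sup_{t>0}2\phi(t)/t^2$ and $L=\inf_{t>0}2\sigma(t)/t^2$. Then $\mathcal F_{\sigma,\phi}(\mathcal X)$ is nonempty if and only if there is an inner product $b$ on $\mathcal X$ with $\mu\le b(h,h)\le L$ whenever $\|h\|=1$.*

*Proof.* If $b$ exists, then $x\mapsto b(x,x)/2$ belongs to the class.

Conversely, let $f$ belong to the class. Let $M$ be a translation-invariant mean on the bounded functions on the abelian group $\mathcal X$, and put $Q(h)=M_y\,D_f(y+h,y)$. Then $\phi(\|h\|)\le Q(h)\le\sigma(\|h\|)$. Apply $M$ to the identity
$$D_f(y+k+h,y)-D_f(y+k+h,y+k)-D_f(y+k,y)=\langle\nabla f(y+k)-\nabla f(y),h\rangle.$$
It follows that the symmetric function $b(k,h)=Q(k+h)-Q(k)-Q(h)$ is linear in $h$, hence bilinear. Therefore $A(h)=Q(h)-b(h,h)/2$ is additive. Letting $n\to\infty$ in
$$0\le nQ(h/n)=A(h)+b(h,h)/(2n)$$
gives $A\ge0$. Since $A$ is odd, $A=0$. Thus $\phi(t)\le t^2b(h,h)/2\le\sigma(t)$ for all $t>0$ and $\|h\|=1$. ∎

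In particular, the global class is empty unless $\mathcal X$ is isomorphic to a Hilbert space. It is also empty whenever $\phi(t)=ct^q$ with $q>2$, which includes Example 1 of [1] for exponents above two. To cover other spaces and such moduli, uniform convexity must be imposed only on a bounded set.

### B. Existence on a Ball

Consider the following two conditions, each involving only one modulus.

- $(\mathrm C_\phi)$: Some 1-Lipschitz function on $B$ is ϕ-convex on $B$.
- $(\mathrm S_\sigma)$: Some σ-smooth function $V$ satisfies $\|x\|-1\le V(x)\le\|x\|$ on $\mathcal X$.

The first asks for a uniformly convex regularizer, and the second for a smoothing of the norm.

**Theorem 2.** *Assume $(\mathrm S_\sigma)$. Let $u$ be convex and 1-Lipschitz on $\mathcal X$, and ϕ-convex on $B_8$. Let $v\ge u$ be $2\sigma$-smooth. Then there is $f\in\mathcal F_{2\sigma,\phi/6}(B)$ with $u\le f\le v$ on $\mathcal X$.*

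*Proof.* After subtracting a constant from $u$ and $v$, we may assume $u(0)=0$. We apply Proposition 1 with smoothness modulus $2\sigma$ and
$$w=2V+2,\qquad\beta=\tfrac16,\qquad\psi(t)=\phi(\min\{t,2\}).$$
Then $\theta_u=(u-2V+4)/6$. Since $|u(y)|\le\|y\|$,
$$\frac{4-3\|y\|}6\le\theta_u(y)\le1-\frac{\|y\|}6.\tag{4}$$

We check (2) for $u$. If $\|y\|\ge6$, then $\theta_u(y)\le0$, and Jensen's inequality suffices. If $\|y\|<6$, take $g$ from Definition 2 and let $e(h)=u(y+h)-u(y)-\langle g,h\rangle$. For $\|h\|\le2$, we have $e(h)\ge\phi(\|h\|)$. For $\|h\|>2$, convexity and $e(0)=0$ give
$$e(h)\ge\frac{\|h\|}{2}\,e\!\left(\frac{2h}{\|h\|}\right)\ge\phi(2).$$
Hence $\Delta_\xi u(y)=\mathbb Ee(\xi)\ge\psi[\xi]\ge\theta_u(y)\psi[\xi]$.

Proposition 1 now provides $f$. For $x,y\in B$, we have $\|x-y\|\le2$, and $\theta_u(y)\ge1/6$ by (4). The conclusion follows from (3). ∎

**Theorem 3.** *If $(\mathrm C_\phi)$ and $(\mathrm S_\sigma)$ hold, then $\mathcal F_{2\sigma,\phi(\cdot/8)}(B)$ contains an even, nonnegative, 2-Lipschitz function that vanishes at $0$. Conversely, if $\mathcal F_{\sigma,\phi}(B)$ is nonempty, then $(\mathrm C_{\phi/\sigma(2)})$ and $(\mathrm S_{\sigma/\phi(1)})$ hold.*

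*Proof.* Let $u_0$ be as in $(\mathrm C_\phi)$, with $u_0(0)=0$. Extend it to a convex 1-Lipschitz function on $\mathcal X$ by $x\mapsto\inf_{y\in B}\{u_0(y)+\|x-y\|\}$. Then $u=8u_0(\cdot/8)$ is 1-Lipschitz, and it is $8\phi(\cdot/8)$-convex on $B_8$. Also, $v=2V+2$ satisfies $v\ge2\|\cdot\|\ge u$.

Theorem 2 gives $f\in\mathcal F_{2\sigma,\phi(\cdot/8)}(B)$ with $f\le2\|\cdot\|+2$. This bound forces $\|\nabla f\|_*\le2$ everywhere. The function $\frac12(f(x)+f(-x))-f(0)$ has all the required properties.

For the converse, take $f\in\mathcal F_{\sigma,\phi}(B)$ and subtract its tangent at $0$. Then $0\le f(x)\le\sigma(\|x\|)$. For $x\in B$,
$$\|\nabla f(x)\|_*\le\sup_{\|h\|=1}\{f(x+h)-f(x)\}\le\sigma(2),$$
so $f/\sigma(2)$ verifies the first condition. By convexity, $f(x)\ge\phi(1)\|x\|$ for $\|x\|\ge1$. Hence $f/\phi(1)\ge\|\cdot\|-1$ everywhere, and
$$V(x)=\inf_z\{\|z\|+f(x-z)/\phi(1)\}$$
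lies between $\|x\|-1$ and $\|x\|$. It is $\sigma/\phi(1)$-smooth by Lemma 1. ∎

Thus, up to constants, there is no trade-off between the two moduli. The same holds for norms. Recall the moduli of convexity and smoothness of a norm $N$:
$$\delta_N(t)=\inf\left\{1-N\!\left(\tfrac{x+y}2\right):N(x),N(y)\le1,\ N(x-y)\ge t\right\},$$
$$\rho_N(t)=\sup\left\{\tfrac12\big(N(x+h)+N(x-h)\big)-1:N(x)=1,\ N(h)\le t\right\}.$$
The function $\rho_N$ is convex. In dimension at least two, $\delta_N(t)\le t^2/4$ and $\rho_N(t)\ge\sqrt{1+t^2}-1$ [19, Sec. 1.e].

**Corollary 1.** *Let $\dim\mathcal X\ge2$. Let $N_1$ and $N_2$ be equivalent norms on $\mathcal X$ that are uniformly convex and uniformly smooth, respectively. Then there are an equivalent norm $N$ and a constant $C\ge1$ such that*
$$\delta_N(t)\ge\delta_{N_1}(t/C)/C,\qquad\rho_N(t)\le C\rho_{N_2}(Ct)\qquad(0<t\le\tfrac12).$$

*Proof.* Write $\delta=\delta_{N_1}$ and $\rho=\rho_{N_2}$. We may assume that $\|\cdot\|=N_2$ and $c\|\cdot\|\le N_1\le\|\cdot\|$ for some $c>0$.

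*Step 1: the condition $(\mathrm C_\phi)$.* Choose $x_0$ with $N_1(x_0)=2$. For $x,y\in x_0+B$, let $r=N_1(x)\ge s=N_1(y)$, $n=N_1(\frac{x+y}2)$ and $t=N_1(x-y)$. Then $1\le s\le r\le3$ and
$$r^2+s^2-2n^2=\tfrac12(r-s)^2+2\left[\left(\tfrac{r+s}2\right)^2-n^2\right],$$
where both terms are nonnegative. If $r-s\ge t/2$, the first term is at least $t^2/8\ge\delta(t/6)$. Otherwise, $sx/r$ and $y$ have $N_1$-norm $s$ and are at $N_1$-distance at least $t/2$. Hence $n\le\frac{r-s}2+s-\delta(t/6)$, and the second term is at least $\delta(t/6)$. By Lemma 2(b), the function $N_1(\cdot+x_0)^2/6$ verifies $(\mathrm C_\phi)$ with $\phi(t)=\frac16\delta(c\min\{t,2\}/6)$.

*Step 2: the condition $(\mathrm S_\sigma)$.* Let $V=\chi(\|\cdot\|)$, where $\chi(0)=0$ and $\chi'(s)=\min\{1,(s-\frac12)_+\}$. Then $s-1\le\chi(s)\le s$. If $\|y\|\ge\frac12$ and $j$ is a norming functional of $y$, then
$$\|y+h\|-\|y\|-\langle j,h\rangle\le2\|y\|\,\rho(\|h\|/\|y\|)\le\rho(2\|h\|).$$
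The derivative $\chi'$ is 1-Lipschitz, takes values in $[0,1]$, and vanishes on $[0,\frac12]$. Therefore $V$ is σ-smooth with $\sigma(t)=\rho(2t)+t^2/2$.

*Step 3: the norm.* Take $f$ from Theorem 3, and put $\bar\phi=\phi(\cdot/8)$ and $a=\bar\phi(1)$. The set $K=\{f\le a\}$ is closed, convex and symmetric, and $B_{a/2}\subset K\subset B$. Let $N$ be its gauge, so that $f=a$ on $\{N=1\}$.

Let $x,y\in K$ with $N(x-y)\ge t$, and let $m$ be their midpoint. Lemma 2(a) gives $f(m)\le a-\bar\phi(at/4)$. Write $m=N(m)z$ with $N(z)=1$. Then $a-f(m)\le2\|z-m\|\le2(1-N(m))$. Hence $\delta_N(t)\ge\frac12\bar\phi(at/4)$.

Now let $N(x)=1$ and $N(h)\le t\le\frac12$. By convexity, $\langle\nabla f(x),x\rangle\ge a$, and $j=\nabla f(x)/\langle\nabla f(x),x\rangle$ satisfies $|\langle j,\cdot\rangle|\le N$. Write $x+h=\lambda(x+k)$, where
$$\lambda=1+\langle j,h\rangle\in[\tfrac12,\tfrac32],\qquad k=(h-\langle j,h\rangle x)/\lambda.$$
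Then $\langle\nabla f(x),k\rangle=0$ and $\|k\|\le4t$, so $f(x+k)\le a+2\sigma(4t)$. Since $f$ is convex and $f(0)=0$, this gives $N(x+k)\le1+2\sigma(4t)/a$. Consequently,
$$N(x+h)\le1+\langle j,h\rangle+3\sigma(4t)/a.$$
Averaging over $\pm h$ yields $\rho_N(t)\le3\sigma(4t)/a$. The result follows because $t^2\le3\rho(t)$ for $t\le1$. ∎

For example, moduli of order $t^2/\log(1/t)$ and $t^2\log(1/t)$ are retained simultaneously. The power-type statement gives, in this situation, a separate norm for each pair of exponents $p<2<q$.

### C. Interpolation on a Ball

We now come to the main result. Two interpolants of the same data need not be ordered, so Theorem 2 does not apply directly. We first deform them into an ordered pair, keeping the data fixed.

**Theorem 4.** *Assume $(\mathrm C_\phi)$ and $(\mathrm S_\sigma)$. Suppose that normalized data satisfy the following two conditions:*

*(i) Some function $u$ is ϕ-convex on $B$, with $u(x_i)=f_i$ and $u\ge\ell_i$ on $B$ for all $i$.*

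*(ii) Some function $v\in\mathcal F_\sigma$ interpolates the data.*

*Then the data are interpolated by a function $f\in\mathcal F_{\hat\sigma,\hat\phi}(B)$, where*
$$\hat\sigma(t)=4\sigma(2t),\qquad\hat\phi(t)=\tfrac16\phi(t/288).$$
*Conversely, every interpolant in $\mathcal F_{\sigma,\phi}(B)$ verifies (i) and (ii).*

*Proof.* The converse is immediate. For the direct statement, let $F$ be the function from Theorem 3 and put $W=F(\cdot/9)$. Then $W\ge0=W(0)$. Moreover, $W$ is convex, 2-Lipschitz and $2\sigma$-smooth, and it is $\phi(\cdot/72)$-convex on $B_9$. For $x\in\mathcal X$, define
$$u_i(x)=\ell_i(x)+\tfrac12\inf_{y\in B}\{u(y)-\ell_i(y)+W(x-y)\},$$
$$v_j(x)=\tfrac12\big[f_j+v(2x-x_j)+W(x-x_j)\big].$$

*Step 1: ordering.* By (i), $u_i\ge\ell_i$. By (ii) and convexity, $v\ge\ell_i$. Choosing $y=x_j$ in the infimum therefore gives
$$\ell_i(x)\le u_i(x)\le\tfrac12\big[f_j+\ell_i(2x-x_j)+W(x-x_j)\big]\le v_j(x)\tag{5}$$
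for all $i,j$ and $x$. Thus $\underline u=\sup_iu_i$ and $\overline v=\inf_jv_j$ are finite, and $\underline u\le\overline v$.

*Step 2: smoothness of $\overline v$.* Each $v_j$ is smooth with modulus $\frac12\sigma(2t)+\sigma(t)\le\frac32\sigma(2t)$. By (5) and Lemma 1, so is $\overline v$.

*Step 3: convexity of $\underline u$.* Each $u_i$ is convex and 2-Lipschitz on $\mathcal X$, and hence so is $\underline u$. We use the standard estimate for infimal convolutions (compare [6, Prop. 2.2]). Let $x,x'\in B_8$ and $y,y'\in B$. The points $z=x-y$ and $z'=x'-y'$ lie in $B_9$, and at least one of $\|y-y'\|$ and $\|z-z'\|$ is at least $\|x-x'\|/2$. By Lemma 2(a),
$$\mathsf S_u(y,y')+\mathsf S_W(z,z')\ge2\phi(\|x-x'\|/288).$$
Use $\frac{y+y'}2$ as a competitor in the definition of $u_i(\frac{x+x'}2)$, and then take the infimum over $y$ and $y'$. This gives
$$\mathsf S_{u_i}(x,x')\ge\phi(\|x-x'\|/288).$$
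The bound passes to $\underline u$, which is therefore $\phi(\cdot/288)$-convex on $B_8$ by Lemma 2(b).

*Step 4: insertion.* Apply Theorem 2 to $\underline u/2$ and $\overline v/2$, with the moduli $\sigma(2\,\cdot)$ and $\frac12\phi(\cdot/288)$, and double the result. We obtain $f\in\mathcal F_{\hat\sigma,\hat\phi}(B)$ with $\ell_i\le f\le v_i$ for every $i$. Since $\ell_i(x_i)=v_i(x_i)=f_i$, the differentiable function $f-\ell_i$ attains its minimum value $0$ at $x_i$. Hence $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$. ∎

**Example 1.** Some loss in the moduli is unavoidable in Theorem 4. On $\mathbb R$, take $\phi(t)=t^2/8$, $\sigma(t)=2t^2$, and the data $(0,0,0)$ and $(1,\frac18,1)$. Conditions (i) and (ii) hold with $u(x)=x^2/8$ and $v(x)=2(x-\frac34)_+^2$. Suppose that a differentiable interpolant $f$ were ϕ-convex on $B$. Then $f-u$ would be convex and nonnegative on $[0,1]$ and would vanish at both endpoints. It would therefore vanish on $[0,1]$, forcing $f'(1)=\frac14\ne1$.

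For power-type moduli, (i) and (ii) can be tested on pairs of points. Let $\sigma^*(s)=\sup_{t\ge0}\{st-\sigma(t)\}$.

**Corollary 2.** *Let $1<p\le2\le q<\infty$. Suppose that $\mathcal X$ has equivalent norms $N_1,N_2$ with $\delta_{N_1}(t)\ge c_0t^q$ and $\rho_{N_2}(t)\le C_0t^p$ for some $c_0,C_0>0$. Let $\sigma(t)=Lt^p/p$ and $\phi(t)=\mu t^q/q$, with $0<\mu\le1\le L$. Normalized data that can be interpolated in $\mathcal F_{\sigma,\phi}(B)$ satisfy*
$$f_j-\ell_i(x_j)\ge\max\big\{\phi(\|x_i-x_j\|),\ \sigma^*(\|g_i-g_j\|_*)\big\}\qquad\forall i,j.\tag{6}$$
*Conversely, normalized data satisfying (6) can be interpolated in $\mathcal F_{C\sigma,\phi/C}(B)$, where $C$ depends only on $\mathcal X$, $p$ and $q$.*

*Proof.* By [1, Lemma 2], the bound involving $\sigma^*$ in (6) is equivalent to
$$\ell_i\le\ell_j+\sigma(\|\cdot-x_j\|)\quad\text{on }\mathcal X.\tag{7}$$
An interpolant in $\mathcal F_{\sigma,\phi}(B)$ lies between the two sides of (7), and it satisfies the bound involving $\phi$ by definition. This proves necessity.

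For sufficiency, scale the norms so that $N_1\le\|\cdot\|\le N_2$. Below, $c$ and $C$ denote positive constants that depend only on $\mathcal X,p,q$ and may change from line to line. By Xu's inequalities [20], the assumptions on the norms imply that $N_1^q$ is $ct^q$-convex on $\mathcal X$ and that $N_2^p$ is $Ct^p$-smooth. Since $\mu\le1\le L$, the functions $N_1^q/q$ and $\inf_z\{\|z\|+N_2(\cdot-z)^p\}$ verify $(\mathrm C_{c\phi})$ and $(\mathrm S_{C\sigma})$.

By (6), the convex function $u=\sup_i\{\ell_i+\phi(N_1(\cdot-x_i))\}$ satisfies $u(x_j)=f_j$. It is bounded on bounded sets because the data are normalized. By Lemma 2, it verifies (i) with modulus $c\phi$.

For (ii) we follow [13]. By (7) and Lemma 1, the function $\inf_j\{\ell_j+\sigma(N_2(\cdot-x_j))\}$ is a $C\sigma$-smooth majorant of $\sup_i\ell_i$. Proposition 1 with $\psi=0$ inserts a member of $\mathcal F_{C\sigma}$ between them, and this function interpolates the data. Theorem 4 completes the proof. ∎

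**Example 2.** Under the assumptions of Corollary 2, let $p<q$. Choose unit vectors $e\in\mathcal X$ and $e^*\in\mathcal X^*$ with $\langle e^*,e\rangle=1$, and consider the data
$$(te,\ t^q/q,\ t^{q-1}e^*),\qquad t\in[0,1].$$
The Bregman divergence of $t^q/q$ on $[0,1]$ dominates positive multiples of both $|s-t|^q$ and $|s^{q-1}-t^{q-1}|^2$. Since $p/(p-1)\ge2$, condition (6) holds for small $\mu$ and large $L$. After adjusting these two constants, the data are interpolated by some $f\in\mathcal F_{\sigma,\phi}(B)$, whose minimum is $f(0)=0$.

The σ-RGD algorithm sets $x_{k+1}=x_k-z_k$, where $z_k$ maximizes $\langle\nabla f(x_k),z\rangle-\sigma(\|z\|)$. For $0<t_0<1$, it therefore admits the trajectory $x_k=t_ke$ with
$$t_{k+1}=t_k-\big(t_k^{q-1}/L\big)^{1/(p-1)}.$$
The increments of $t_k^{-(q-p)/(p-1)}$ tend to a positive constant, so
$$f(x_k)-\min f=\Theta\big(k^{-q(p-1)/(q-p)}\big).$$
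This is the order given by [1, Theorem 3] for a desingularizing function proportional to $s^{1/q}$. Hence that exponent is attained in every Banach space in which the two power types are separately available.

## V. Conclusion and Future Work

We showed that σ-smoothness and ϕ-convexity can be established separately and then combined. On the whole space, an ordered pair of one-sided functions can be merged with no loss. On a ball, existence and interpolation both reduce to their one-sided versions, for arbitrary moduli and in any Banach space.

Three questions remain. We did not optimize the constants in Theorem 4, and Example 1 shows only that they cannot all be removed. Our two-point test covers power-type moduli, and it would be useful to know all spaces and moduli for which (6) suffices. Finally, the interpolant is defined as a supremum over functions. An efficient way to evaluate it would make these results usable in computer-assisted worst-case analysis.
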